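# A Short Proof of the Linear Convergence of a Regularization Algorithm for Strongly Monotone Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the estimate of Muu and Quoc for the regularization algorithm applied to a Ky Fan inequality in a Hilbert space. The bifunction is convex and lower semicontinuous in its second variable, strongly monotone with modulus $\tau$, and of Lipschitz type with constants $L_1, L_2$. Once a suitable constant is added to the objective of the subproblem, the Lipschitz-type condition shows that this objective is nonnegative, and strong monotonicity shows that it is small at the solution. The estimate follows with the original constant and range of parameters, and no subgradient is used. Separately, we prove under the same hypotheses that the solution exists, which the original proof takes for granted. That argument also gives linear convergence for small regularization parameters without the restriction $L_1<\tau$.

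**Keywords** Ky Fan inequality · Strong monotonicity · Lipschitz-type condition · Linear convergence · Fixed point

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subseteq\mathcal H$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$. We are concerned with the problem

$$\text{(P)}\qquad \text{Find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in C.$$

It is known as the Ky Fan inequality [1] or the equilibrium problem [2]. Convex programs, variational inequalities and Nash games can all be written in this form.

Mastroeni [3] studied a method for (P) that solves one strongly convex program per iteration, and proved its convergence for strongly monotone bifunctions of Lipschitz type. Muu and Quoc [4, Theorem 2.1] then showed that each iteration multiplies the squared distance to the solution by at most $1-2\rho(\tau-L_1)$, where $\rho\in(0,1/(2L_2)]$ is the regularization parameter. Their proof starts from a subgradient optimality condition and transforms it by successive substitutions. The shortest version that we know is due to Muu and Le [5, Theorem 1]. It quotes the growth inequality for the subproblem and then makes the same substitutions. Hai [6] and Hieu [7] obtained related rates under stronger Lipschitz-type conditions, and [7] also contains an estimate under Mastroeni's condition.

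The proofs in [4] and [5] both presuppose a solution. The usual existence theorems, such as those in [1, 2], need some continuity of $f$ in its first variable, and the hypotheses of [4, Theorem 2.1] do not provide it.

In this paper, we obtain the estimate of [4] from two immediate bounds on a single function. The hypotheses are invoked at the same points as in [4, 5], so our proof simplifies their argument and is not independent of it. The subdifferential calculus and the chain of substitutions both disappear. To leave no part of the statement unproved, we also establish the existence of the solution, using an elementary fixed point argument of Ćirić [8].

Section 2 contains the whole proof of the estimate, and is the part to be compared with [4, 5]. Section 3 supplies the existence of the solution. In Sect. 4, we deduce linear convergence for small $\rho$ without assuming $L_1<\tau$.

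## 2 Linear Convergence Estimate

We begin with the two conditions on the bifunction.

**Definition 2.1** (See [2, 3]) The bifunction $f$ is *strongly monotone* on $C$ with modulus $\tau>0$ if

$$f(x,y)+f(y,x)\le-\tau\|x-y\|^2,\qquad\forall x,y\in C. \tag{1}$$

It is of *Lipschitz type* on $C$ with constants $L_1,L_2>0$ if

$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2,\qquad\forall x,y,z\in C. \tag{2}$$

The next assumption is in force throughout. It is the one made in [4], with subdifferentiability omitted.

**Assumption A** For every $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

If $g:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, then $g+\frac12\|\cdot-x\|^2$ has exactly one minimizer for each $x\in\mathcal H$ (see [9, Chap. 12]). Hence, for $\rho>0$, a mapping $S:C\to C$ is defined by

$$S(x):=\operatorname*{argmin}_{y\in C}\Big\{\rho f(x,y)+\tfrac12\|y-x\|^2\Big\}.$$

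The following growth inequality is classical, and so is its proof by convex combinations (compare [9, Proposition 12.26] and [10, Theorem 4.1.2]).

**Lemma 2.1** *Let $g:C\to\mathbb R$ be convex, let $x\in\mathcal H$, and let $p$ minimize $h:=g+\|\cdot-x\|^2$ over $C$. Then*

$$\|y-p\|^2\le h(y)-h(p),\qquad\forall y\in C. \tag{3}$$

*Proof* For $0<t<1$, the convexity of $g$ and an expansion of the squared norm give

$$h(p)\le h\big((1-t)p+ty\big)\le(1-t)h(p)+t\,h(y)-t(1-t)\|y-p\|^2.$$

Subtract $h(p)$, divide by $t$, and let $t\to0$. □

We can now prove the theorem of Muu and Quoc. As in [4], its statement refers to the unique solution of (P). Theorem 3.1 below shows, independently, that the hypotheses guarantee this solution.

**Theorem 2.1** *Let $f$ satisfy Assumption A, (1) and (2), and let $x^*$ be the unique solution of (P). Let $0<\rho\le1/(2L_2)$ and $\alpha:=1-2\rho(\tau-L_1)$. Then, for every $x^0\in C$, the iterates $x^{k+1}:=S(x^k)$ satisfy*

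$$\|x^{k+1}-x^*\|^2\le\alpha\|x^k-x^*\|^2,\qquad\forall k\ge0. \tag{4}$$

*Proof* Up to an additive constant, the function

$$h(y):=2\rho\big[f(x^*,x^k)+f(x^k,y)+L_1\|x^k-x^*\|^2\big]+\|y-x^k\|^2$$

is twice the objective that $x^{k+1}$ minimizes. By (2) and $2\rho L_2\le1$, we have $h(y)\ge2\rho f(x^*,y)\ge0$ on $C$. By (1), we have $h(x^*)\le\alpha\|x^k-x^*\|^2$. Hence, by (3),

$$\|x^{k+1}-x^*\|^2\le h(x^*)-h(x^{k+1})\le\alpha\|x^k-x^*\|^2. \qquad\square$$

When $L_1<\tau$, we have $\alpha<1$, so (4) gives the linear convergence stated in [4, Corollary 2.1].

**Remark 2.1** The two proofs above replace relations (5)–(11) of [4]. Since no subgradient has to be selected, we need neither the subdifferentiability assumed in [4] nor the interior point or continuity condition assumed in [5].

## 3 Existence of the Solution

In this section, we suppose that $f$ satisfies (1) and (2). Taking all the points equal in these two conditions shows that $f(x,x)=0$ on $C$.

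The following example shows why existence needs its own argument.

**Example 3.1** Let $C=\mathbb R$ and $f(x,y):=x(y-x)+c(x)(y-x)^2$, where $c=1/4$ on the rationals and $c=0$ elsewhere. Assumption A holds, and (1) holds with $\tau=1/2$. With $a:=x-y$ and $b:=z-y$, we have

$$f(x,z)-f(x,y)-f(y,z)\le ab+\tfrac14(a-b)^2=\tfrac38a^2+\tfrac34b^2-\tfrac18(a-2b)^2.$$

Thus (2) holds with $L_1=3/8<\tau$ and $L_2=3/4$. However, $f(\cdot,y)$ is not upper semicontinuous. Moreover, $S(x)=x-\rho x/(1+2\rho c(x))$ is discontinuous for every $\rho>0$, so $S$ is not a contraction.

Our substitute for the contraction property comes from the next lemma. It refines the computation in [7, Remark 3.4] by applying (2) at a point between $S(x)$ and $y$, rather than at $y$ itself.

**Lemma 3.1** *Let $0<\rho\le1/(2L_1)$, $x\in C$ and $p:=S(x)$. Then*

$$(1-4\rho^2L_1L_2)\|p-y\|^2\le\|x-y\|^2+2\rho f(p,y),\qquad\forall y\in C. \tag{5}$$

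*Proof* Expanding the squares in (3), with $g=2\rho f(x,\cdot)$, we obtain

$$\langle x-p,z-p\rangle\le\rho\,[f(x,z)-f(x,p)],\qquad\forall z\in C. \tag{6}$$

Take $t:=2\rho L_1\in(0,1]$ and $z:=p+t(y-p)$. Convexity and $f(p,p)=0$ give $f(p,z)\le tf(p,y)$. Therefore (6), together with (2) for the triple $(x,p,z)$, yields

$$t\langle x-p,y-p\rangle\le\rho\big[tf(p,y)+L_1\|x-p\|^2+L_2t^2\|p-y\|^2\big].$$

After multiplication by $2/t$, this becomes

$$2\langle x-p,y-p\rangle\le2\rho f(p,y)+\|x-p\|^2+4\rho^2L_1L_2\|p-y\|^2.$$

The left-hand side equals $\|x-p\|^2+\|p-y\|^2-\|x-y\|^2$, and (5) follows. □

**Theorem 3.1** *If $f$ satisfies Assumption A, (1) and (2), then (P) has exactly one solution.*

*Proof* Since (P) does not involve $\rho$, we may choose $\rho\in(0,1/(2L_1)]$ so small that

$$\theta:=1+\rho\tau-4\rho^2L_1L_2>1.$$

Let $u,v\in C$. Add the inequalities (5) for $(x,y)=(u,S(v))$ and $(x,y)=(v,S(u))$. By (1), the result is

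$$2\theta\|S(u)-S(v)\|^2\le\|u-S(v)\|^2+\|v-S(u)\|^2.$$

Hence, with $q:=\theta^{-1/2}<1$,

$$\|S(u)-S(v)\|\le q\max\{\|u-S(v)\|,\ \|v-S(u)\|\}. \tag{7}$$

Condition (7) is a special case of Ćirić's condition [8], and we reproduce his argument. Take $u^0\in C$ and $u^{k+1}:=S(u^k)$. For $k\le n$, let $D_{k,n}$ be the diameter of $\{u^k,\dots,u^n\}$. By (7), $D_{k+1,n}\le qD_{k,n}$ whenever $k<n$. In particular, for $n\ge1$,

$$D_{0,n}\le\|u^0-u^1\|+D_{1,n}\le\|u^0-u^1\|+qD_{0,n}.$$

It follows that $D_{k,n}\le q^k\|u^0-u^1\|/(1-q)$. Thus $\{u^k\}$ is a Cauchy sequence, with a limit $x^*\in C$.

Putting $u=x^*$ and $v=u^k$ in (7) and letting $k\to\infty$, we get $\|S(x^*)-x^*\|\le q\|S(x^*)-x^*\|$, so $S(x^*)=x^*$. Inequality (6) with $x=p=x^*$ now shows that $x^*$ solves (P).

If $\bar x$ is also a solution, then (1) gives $0\le f(x^*,\bar x)+f(\bar x,x^*)\le-\tau\|x^*-\bar x\|^2$. Hence $\bar x=x^*$. □

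## 4 Avoiding the Restriction on the Modulus

Estimate (4) gives a linear rate only when $L_1<\tau$. The alternative estimate in [7, Remarks 3.4 and 5.7] requires $L_2<\tau$. For strongly monotone bifunctions and small $\rho$, Lemma 3.1 shows that neither restriction is needed.

**Corollary 4.1** *Let $f$ satisfy Assumption A, (1) and (2), and let $x^*$ be the solution of (P). Suppose that $0<\rho\le1/(2L_1)$ and $\rho<\tau/(2L_1L_2)$. Then, for every $x^0\in C$, the iterates $x^{k+1}:=S(x^k)$ converge linearly to $x^*$, with*

$$\|x^{k+1}-x^*\|^2\le\frac{\|x^k-x^*\|^2}{1+2\rho(\tau-2\rho L_1L_2)},\qquad\forall k\ge0.$$

*Proof* Since $f(x^*,x^{k+1})\ge0$, condition (1) gives $f(x^{k+1},x^*)\le-\tau\|x^{k+1}-x^*\|^2$. Insert this in (5) with $x=x^k$ and $y=x^*$. The denominator exceeds $1$ by the choice of $\rho$. □
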